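# An Exchange Proof that Inference-Time Constraints Preserve the Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained classifier can be made to obey new constraints by masking the scores of forbidden labels. Nishino, Nakamura, and Yasuda (2024) characterized the loss functions for which masking never increases the *relative error*, the gap to the best model. They showed that these include the softmax cross-entropy loss, the one-versus-rest losses, and three pairwise comparison losses. This paper gives a simpler proof. Given a model and any constrained competitor, we exchange their scores on the allowed labels. For the cross-entropy and one-versus-rest losses, the exchange leaves the sum of the two losses unchanged on every sample, and preservation follows at once. No optimal model is computed, and neither convexity nor an information inequality is used. The same exchange, applied to pairs of labels, handles the pairwise comparison losses. The characterization itself reduces to one chain of two inequalities.

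## 1. Introduction

The rules that a machine learning model must obey are often settled after the model has been trained. A recommender system, for example, may be told to withhold some items from some users. The cheapest response is to keep the model and suppress the forbidden outputs at inference time. One would then like to know how much is lost compared with a model built for the new rules.

Nishino et al. (2024) answered this question in terms of the relative error. Their main result has two parts. The first is a necessary and sufficient condition for a loss to preserve the relative error. The second, which carries most of the work, is that the softmax cross-entropy (CE), one-versus-rest (OVR), and certain pairwise comparison (PC) losses do preserve it. For each loss, they describe the unconstrained optimum, describe the constrained optimum, check that masking turns the first into the second, and determine the sign of a remainder.

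We prove both parts, and our proof of the second avoids that procedure. Suppose that a competitor beats the masked model by some amount. We copy the competitor's scores on the allowed labels into the original model, and observe that this improves the original model by *exactly the same amount*. The amount therefore cannot exceed the original relative error. This observation covers binary classification, the OVR loss and, after a shift of the scores, the CE loss. The PC loss needs one more elementary step.

The statements in Section 4 carry the same numbers as their counterparts in Nishino et al. (2024), and their proofs use no result of that paper. Section 5 is not needed for these proofs. It shows why the assumptions on the masking constant cannot be dropped.

## 2. Related Work

Nishino et al. (2022) introduced learning with a verifier and bounded the error of inference-time verification for realizable, PAC-learnable problems. The notion of preservation and the results reproved here are due to Nishino et al. (2024). We know of no other proof of them. Their CE calculation amounts to the chain rule and the non-negativity of the Kullback–Leibler (KL) divergence (Cover & Thomas, 2006).

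Several works examine how masking affects cross-entropy. Papay et al. (2022) compared unconstrained prediction, constrained decoding, and constrained training for conditional random fields. Wang et al. (2023) determined when constrained inference lowers the risk of a fixed model. Kim (2026) split the CE loss of an allowed label into a term for the total allowed probability and a term for the distribution within the allowed set. That sample-wise decomposition is the closest relative of our CE identity, which also covers samples with forbidden labels. Both reflect the classical fact that removing alternatives does not change the ratios of the remaining softmax probabilities (Luce, 1959).

Improving a solution by replacing one of its parts is the standard cut-and-paste argument for optimal substructure (Cormen et al., 2009). For the PC loss, we keep one idea of Nishino et al. (2024): good scores order the labels by probability (see also Zhang, 2004). Our condition on the binary loss is a one-sided form of the symmetry condition studied by Charoenphakdee et al. (2019), among others. What we add is the use of an exchange to prove preservation.

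## 3. Preliminaries

**General notations** Let $\mathcal{D}$ be a distribution on $\mathcal{X}\times\mathcal{Y}$. All maps are measurable. The generalization error $R$ of a hypothesis is its expected loss under $\mathcal{D}$, and the hypotheses named in a statement are assumed to have finite errors. Let $R^\star$ be the infimum of $R$ over all hypotheses. We omit the argument $x$ when it is fixed.

**Binary classification** Here $\mathcal{Y}=\{-1,+1\}$, a hypothesis is a map $h:\mathcal{X}\to\mathbb{R}$, and its loss is $\ell(yh(x))$ for some $\ell:\mathbb{R}\to\mathbb{R}$. Three choices have a special role:

- Zero-one loss: $\ell(m)=\mathbf{1}_{m\le 0}$,
- Ramp loss: $\ell(m)=\frac12\min(2,\max(1-m+t,0))$, where $t>0$,
- Sigmoid loss: $\ell(m)=1/(1+e^{m})$.

All three are non-increasing and satisfy

$$0\le \ell\le 1,\qquad \ell(m)+\ell(-m)\ge 1,\qquad \lim_{m\to\infty}\ell(m)=0. \tag{1}$$

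For the ramp loss, the sum in the middle equals $1$ at $t=0$ and is non-decreasing in $t$. Note that (1) implies $\lim_{m\to-\infty}\ell(m)=1$.

**Multi-class classification** Here $\mathcal{Y}=[K]=\{1,\dots,K\}$, and a hypothesis is a map $\mathbf{h}:\mathcal{X}\to\mathbb{R}^K$. For a score vector $\mathbf{u}\in\mathbb{R}^K$, we consider the following losses:

- CE: $\mathcal{L}(\mathbf{u},y)=-u_y+\ln Z(\mathbf{u})$, where $Z(\mathbf{u})=\sum_z e^{u_z}$,
- OVR: $\mathcal{L}(\mathbf{u},y)=\ell(u_y)+\frac{1}{K-1}\sum_{z\ne y}\ell(-u_z)$,
- PC: $\mathcal{L}(\mathbf{u},y)=\sum_{z\ne y}\ell(u_y-u_z)$.

### 3.1. Learning with a Verifier

A requirement function $c:\mathcal{X}\times\mathcal{Y}\to\{0,1\}$ declares $y$ *allowed* at $x$ if $c(x,y)=1$ and *forbidden* otherwise. Every $x$ has an allowed label. Given a masking constant $M>0$, the modified hypothesis $\mathbf{h}_c$ is

$$h_{cy}(x)=\begin{cases}h_y(x) & (c(x,y)=1),\\ -M & (c(x,y)=0).\end{cases} \tag{2}$$

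In binary classification, $h_c(x)$ is $-M$ if $+1$ is forbidden, $M$ if $-1$ is forbidden, and $h(x)$ otherwise. In both settings, a score is *masked* if the modification overwrites it and *free* otherwise. A hypothesis $\mathbf{f}$ is *constrained* if $\mathbf{f}_c=\mathbf{f}$.

## 4. Preservation of Relative Errors

**Definition 4.1** (Nishino et al., 2024). Let $\mathbf{g}^\star$ minimize $R$ over all hypotheses, and let $\mathbf{f}^\star_c$ minimize it over the constrained ones. A loss *preserves the relative error* if, for all $\mathbf{h}$, $\mathcal{D}$, and $c$,

$$R(\mathbf{h}_c)-R(\mathbf{f}^\star_c)\le R(\mathbf{h})-R(\mathbf{g}^\star). \tag{3}$$

For the specific losses, we compare $\mathbf{h}_c$ with a constrained competitor $\mathbf{f}$ that need not be optimal, and prove

$$R(\mathbf{h}_c)-R(\mathbf{f})\le R(\mathbf{h})-R^\star. \tag{4}$$

Taking $\mathbf{f}=\mathbf{f}^\star_c$ gives (3). Unlike (3), inequality (4) also makes sense when no minimizer exists.

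Define the *hybrid* $\mathbf{g}$ to agree with $\mathbf{f}$ on the free scores and with $\mathbf{h}$ on the masked scores. At every $x$, each coordinate has one of two patterns, where $\mu$ is the value written by the mask:

| | $\mathbf{h}$ | $\mathbf{f}$ | $\mathbf{h}_c$ | $\mathbf{g}$ |
|---|:-:|:-:|:-:|:-:|
| free score | $a$ | $b$ | $a$ | $b$ |
| masked score | $a$ | $\mu$ | $\mu$ | $a$ |

In each row, the first two entries are the last two up to order. Hence every *additive* function, meaning one of the form $\Phi(\mathbf{u})=\sum_z\phi_z(u_z)$, satisfies

$$\Phi(\mathbf{h})+\Phi(\mathbf{f})=\Phi(\mathbf{h}_c)+\Phi(\mathbf{g}). \tag{5}$$

Suppose that the loss obeys the same identity at every $(x,y)$:

$$\mathcal{L}(\mathbf{h},y)+\mathcal{L}(\mathbf{f},y)=\mathcal{L}(\mathbf{h}_c,y)+\mathcal{L}(\mathbf{g},y). \tag{6}$$

Then the loss of $\mathbf{g}$ is integrable, and taking expectations gives

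$$R(\mathbf{h}_c)-R(\mathbf{f})=R(\mathbf{h})-R(\mathbf{g})\le R(\mathbf{h})-R^\star .$$

Thus **the exchange identity (6) implies (4)**.

### 4.1. Binary Classification

**Theorem 4.2.** *In binary classification with any loss $\ell$, inequality (4) holds for all $\mathcal{D}$, $c$, $h$, and constrained $f$.*

*Proof.* The loss is a function of a single score, so it is additive, and (5) gives (6). □

### 4.2. Losses that Preserve Relative Errors

We begin with the necessary and sufficient condition. The later proofs do not depend on it.

**Theorem 4.3.** *Let $\mathbf{g}^\star$ and $\mathbf{f}^\star_c$ be as in Definition 4.1, and let $\hat{\mathbf{g}}_c$ be the modification (2) of $\mathbf{g}^\star$. A multi-class loss preserves the relative error if and only if, for all $\mathbf{h}$, $\mathcal{D}$, and $c$,*

*(i) $R(\hat{\mathbf{g}}_c)=R(\mathbf{f}^\star_c)$, and*

*(ii) $R(\mathbf{h})-R(\mathbf{g}^\star)\ge R(\mathbf{h}_c)-R(\hat{\mathbf{g}}_c)$.*

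*Proof.* Fix $\mathcal{D}$ and $c$. The choice $\mathbf{h}=\mathbf{g}^\star$ and the optimality of $\mathbf{f}^\star_c$ give

$$\inf_{\mathbf{h}}\,[R(\mathbf{h})-R(\mathbf{h}_c)]\;\le\; R(\mathbf{g}^\star)-R(\hat{\mathbf{g}}_c)\;\le\; R(\mathbf{g}^\star)-R(\mathbf{f}^\star_c).$$

Preservation says that the left end is at least the right end, that is, both inequalities are equalities. The first equality is (ii), and the second is (i). □

For the CE loss, Nishino et al. (2024) choose $M$ so that each forbidden label receives a prescribed probability $\delta$. We make the same assumption. In this proposition, $M$ may depend on $x$ and may differ between $\mathbf{h}_c$ and $\mathbf{f}$, and $\delta$ need not be small.

**Proposition 4.4.** *Suppose that the softmax distributions of $\mathbf{h}_c$ and $\mathbf{f}$ give every forbidden label the same probability $\delta>0$. Then (4) holds for the CE loss.*

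*Proof.* Adding a constant to all the scores of $\mathbf{f}(x)$ changes neither its softmax nor its loss, so we may assume that $Z(\mathbf{f})=Z(\mathbf{h}_c)$ at every $x$. The masked scores of both then equal $\ln(\delta Z(\mathbf{h}_c))$, so (5) applies. Since $Z$ is additive, (5) gives $Z(\mathbf{g})=Z(\mathbf{h})$. The four logarithms in (6) therefore cancel in pairs, and what remains is (5) for $\Phi(\mathbf{u})=-u_y$. □

**Proposition 4.5.** *For the OVR loss with any binary loss $\ell$, inequality (4) holds for all $\mathcal{D}$, $c$, $\mathbf{h}$, and constrained $\mathbf{f}$.*

*Proof.* For each $y$, the function $\mathcal{L}(\cdot,y)$ is additive, so (5) gives (6). □

For the PC loss, the proof of Nishino et al. (2024) treats every comparison with a forbidden label as a constant. We make this assumption explicit. We say that $M$ is *large* if, whenever $y$ or $z$ is forbidden at $x$, the term $\ell(u_y-u_z)$ has the same value at $\mathbf{u}=\mathbf{h}_c(x)$ and at $\mathbf{u}=\mathbf{f}(x)$.

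For the zero-one loss, this holds when the free scores exceed $-M$. For the ramp loss, it holds when they are at least $1+t-M$. For the sigmoid loss, it holds at $M=\infty$, where $\ell(\pm\infty)$ are read as limits and two masked scores differ by $0$. Section 5.1 covers the sigmoid loss with finite $M$.

**Proposition 4.6.** *If $M$ is large, then (4) holds for the PC loss with any $\ell$ satisfying (1). In particular, it holds with the zero-one, ramp, and sigmoid losses.*

*Proof.* We form the hybrid of the score differences. Let $m_{yz}=f_y-f_z$ if both $y$ and $z$ are allowed, and let $m_{yz}=h_y-h_z$ otherwise. Since $M$ is large, the following identity holds term by term:

$$\mathcal{L}(\mathbf{h},y)+\mathcal{L}(\mathbf{f},y)=\mathcal{L}(\mathbf{h}_c,y)+\sum_{z\ne y}\ell(m_{yz}). \tag{7}$$

It remains to show that the last sum has expectation at least $R^\star$. Write $p_y=p(y\mid x)$. From $m_{zy}=-m_{yz}$ and (1), its conditional expectation is

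$$\sum_{y<z}\big[p_y\ell(m_{yz})+p_z\ell(-m_{yz})\big]\;\ge\;\sum_{y<z}\min(p_y,p_z). \tag{8}$$

Let $r_y(x)$ be the position of $y$ when the labels are sorted by increasing $p_y$, with ties broken by index. As $n\to\infty$, the contribution of each pair $\{y,z\}$ to the conditional error of the hypothesis $n\mathbf{r}$ tends to $\min(p_y,p_z)$. By bounded convergence, the right side of (8) has expectation $\lim_n R(n\mathbf{r})\ge R^\star$. □

### 4.3. Extension to Structured Predictions

Let $\mathcal{Y}=\{0,1\}^L$, and let a model output a positive product distribution $q(\mathbf{y}\mid x)=\prod_j q_j(y_j\mid x)$. Its binary cross-entropy $-\sum_j\ln q_j(y_j\mid x)$ is the CE loss of the $2^L$ scores $\ln q(\mathbf{y}\mid x)$. Proposition 4.4 therefore applies, with $R^\star$ taken over all hypotheses on $\mathcal{Y}$, factored or not.

## 5. Masks that Do Not Preserve the Relative Error

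Propositions 4.4 and 4.6 each contain an assumption on $M$. One example shows that neither can be omitted.

**Proposition 5.1.** *Fix a finite $M>0$. If $\mathbf{f}$ is only required to be constrained, then (4) can fail for the CE loss and for the PC loss with the zero-one, ramp, or sigmoid loss. For the CE and sigmoid losses, it can fail even when all free scores exceed $-M$.*

*Proof.* Take a single input and $K=3$. Let label $1$ occur with probability one and be the only forbidden label. Put $\mathbf{h}=(T,0,0)$ and $\mathbf{f}=(-M,s-M,s-M)$. As $T\to\infty$, the right side of (4) tends to $0$. The left side does not depend on $T$ and equals

$$\ln\frac{1+2e^{M}}{1+2e^{s}}\quad\text{(CE)},\qquad 2\ell(-M)-2\ell(-s)\quad\text{(PC)}.$$

In every case, it is positive when $s$ is sufficiently negative. For the CE and sigmoid losses, it is also positive when $0<s<M$. □

### 5.1. Worst-case Analyses

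For the PC loss, the exchange also bounds the effect of a finite mask.

**Theorem 5.2.** *Let $\ell$ be non-increasing and satisfy (1). If the free scores of $\mathbf{h}$ and of the constrained hypothesis $\mathbf{f}$ are at least $\gamma-M$, then the PC loss satisfies*

$$R(\mathbf{h}_c)-R(\mathbf{f})\le R(\mathbf{h})-R^\star+(K-1)\,\ell(\gamma).$$

*Proof.* Let $\mathbf{u}$ be $\mathbf{h}_c$ or $\mathbf{f}$. The term $\ell(u_y-u_z)$ equals $\ell(0)$ if both labels are forbidden. It lies in $[0,\ell(\gamma)]$ if only $z$ is forbidden, and in $[1-\ell(\gamma),1]$ if only $y$ is. Hence the two sides of (7) differ by at most $(K-1)\ell(\gamma)$. The rest of the proof of Proposition 4.6 is unchanged. □

For the sigmoid loss, the extra term is at most $(K-1)e^{-\gamma}$. It can be removed if a real-valued minimizer $\mathbf{g}^\star$ exists, as Nishino et al. (2024) assume. Indeed, for this loss, $p_y\ell(m)+p_z\ell(-m)>\min(p_y,p_z)$ unless $p_y=p_z$. Since $R(\mathbf{g}^\star)\le\mathbb{E}\sum_{y<z}\min(p_y,p_z)$, the distribution $p(\cdot\mid x)$ must be uniform almost surely. Every hypothesis then has error $(K-1)/2$, and (4) holds for every $M$.

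## 6. Discussion

**Relation to the previous proofs** The original proof of Theorem 4.3 was already short. Ours uses the same substitution $\mathbf{h}=\mathbf{g}^\star$ and obtains both directions together. The main saving is that the two conditions of that theorem no longer have to be checked for any loss.

| Loss | Nishino et al. (2024) | This paper |
|---|---|---|
| Binary | Match the two optima pointwise and bound an integral | Identity (5) |
| CE | Solve two minimizations over the simplex, neglect $\delta$, and recognize a remainder as a KL divergence | Shift $\mathbf{f}$ and use (5), exactly for every $\delta$ |
| OVR | Regroup the conditional error, match the two optima, and bound a remainder | Identity (5) |
| PC | Describe both optima, match them, and bound a remainder, with ramp and sigmoid sketched | Identity (7) and bound (8), for all three losses at once |

Even when the CE calculation is streamlined with the chain rule, it relies on the non-negativity of the KL divergence to identify the optimal errors and to discard the remainder. In our proofs for the binary, CE, and OVR losses, the only inequality is $R(\mathbf{g})\ge R^\star$, and conditional label probabilities never appear.

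**Restricted hypothesis classes** Whenever (6) holds, $R^\star$ may be replaced by the best error in any class that contains the hybrid. For example, consider the OVR loss with linear scores and a set of forbidden labels that does not depend on $x$. The hybrid of a linear model and a masked linear competitor is again linear. The error relative to the best linear model is therefore preserved too.

Without such closure, the conclusion can fail. In Section 4.3, let $L=2$, let the label be uniform on $\{00,01,10\}$, and forbid $11$. The best product distribution gives each bit probability $1/3$ of being $1$. After masking, it weights the allowed labels as $2:1:1$. The masked uniform distribution weights them equally, and its error is smaller by $\frac13\ln\frac{32}{27}$. Papay et al. (2022) observed the same phenomenon for conditional random fields.

**Relaxing the feasibility assumption** Suppose that some inputs have no allowed label and that all constrained hypotheses reject them at the same cost. On those inputs, we set $\mathbf{g}=\mathbf{h}$ and $m_{yz}=h_y-h_z$. Identities (6) and (7) still hold, and so does (4).

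## 7. Conclusion

We reproved the characterization and the preservation results of Nishino et al. (2024) without solving any constrained minimization problem. For the binary, CE, and OVR losses, an improvement to the masked model becomes an equal improvement to the original model once the free scores are copied back. For the PC losses, the same reasoning applies to score differences.

## Impact Statement

This work simplifies the proof of an existing theoretical guarantee. The guarantee concerns the relative error only, and a constrained model may still have a large absolute error.

## References

Charoenphakdee, N., Lee, J., and Sugiyama, M. On symmetric losses for learning from corrupted labels. In *International Conference on Machine Learning*, 2019. arXiv:1901.09314.

Cormen, T. H., Leiserson, C. E., Rivest, R. L., and Stein, C. *Introduction to Algorithms*. MIT Press, 3rd edition, 2009.

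Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Kim, J. Constraint-aware training. arXiv:2610.02909, 2026.

Luce, R. D. *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

Nishino, M., Nakamura, K., and Yasuda, N. Generalization analysis on learning with a concurrent verifier. In *Advances in Neural Information Processing Systems*, volume 35, pp. 4177–4188, 2022.

Nishino, M., Nakamura, K., and Yasuda, N. Understanding the impact of introducing constraints at inference time on generalization error. In *International Conference on Machine Learning*, PMLR 235, pp. 38253–38263, 2024.

Papay, S., Klinger, R., and Padó, S. Constraining linear-chain CRFs to regular languages. In *International Conference on Learning Representations*, 2022. arXiv:2106.07306.

Wang, K., He, H., Nguyen, T. D., Kumar, P., and Roth, D. On regularization and inference with label constraints. In *International Conference on Machine Learning*, 2023. arXiv:2307.03886.

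Zhang, T. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5:1225–1251, 2004.
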